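# Identification under Saturated Output Observations with Inputs from Possibly Unstable Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies a linear regression observed through a saturating sensor with fixed finite thresholds. The regressor is the state of a controllable system $\phi_{k+1}=A\phi_k+Bv_k$ driven by exogenous Gaussian white noise, and $A$ need not be stable. The output noise is i.i.d., with finite mean and a known positive continuous density. We show that the parameter $\theta$ is identifiable if and only if the sequence $(A^T)^j\theta$ is bounded. When $A$ has spectral radius one and this sequence is unbounded, we determine exactly which part of $\theta$ the data reveal. Nonlinear least squares over a known compact set recovers that part at the rate $1/\log n$, and no estimator is faster on a set of positive measure. We also describe the indistinguishable parameters for almost every explosive $A$. As an example, a finite impulse response system with nonzero static gain, driven by doubly integrated noise, reveals only the sign of its gain and its mean delay.

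## I. INTRODUCTION

Measuring devices have a limited range, and estimation from clipped readings has a long history in econometrics and control ([2], [3]). A basic model is

$$y_{k+1}=\phi_k^T\theta+e_{k+1},\qquad s_{k+1}=S(y_{k+1}),\qquad k\ge0, \tag{1}$$

where $\theta\in\mathbb R^m$ is unknown, the regressor $\phi_k$ and the reading $s_{k+1}$ are observed, and

$$S(y)=\begin{cases}L,&y<l,\\ y,&l\le y\le u,\\ U,&y>u.\end{cases} \tag{2}$$

Without saturation, large inputs do no harm. For exogenous regressors and centered i.i.d. noise of finite variance, least squares is strongly consistent as soon as $\lambda_{\min}\{\sum_k\phi_k\phi_k^T\}\to\infty$ ([4]).

With saturated or binary readings, recursive algorithms are known to be consistent under weak excitation, and even efficient, for bounded regressors ([5], [6]). Slowly growing inputs are treated in [7]. Zhang and Guo [1] allow unbounded regressors, and obtain vanishing average regret when $\sum_{k\le n}\|\phi_k\|^\alpha=O(n)$ for some $\alpha>2$. Their example of a correlated and unbounded input has the form

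$$\phi_{k+1}=A\phi_k+Bv_k,\qquad \phi_0=0, \tag{3}$$

with Gaussian $v_k$ and a stable matrix $A$.

The closest results beyond stability concern regressors that behave like random walks. For logit and probit models, Park and Phillips [8] found that maximum likelihood has error of order $n^{-1/4}$ along $\theta$ and $n^{-3/4}$ in the other directions. Semiparametric versions appear in [9]–[11]. These works rely on the index $\phi_k^T\theta$ returning to a bounded interval infinitely often. We know of no corresponding theory for a general matrix $A$, where such returns may cease.

We therefore ask: *how unstable may the generator (3) be before the sensor hides the parameter, and what can still be learned beyond that point?* Under the assumptions of Section II, the answers are as follows.

1. For every $A$, the parameter $\theta$ is identifiable exactly when $(A^T)^j\theta$ is bounded. Thus all parameters are identifiable exactly when the powers of $A$ are bounded.
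2. Suppose that $A$ has spectral radius one and $(A^T)^j\theta$ is unbounded. Then only the two fastest-growing Jordan levels of $\theta$ are visible, and only up to a common positive factor. The optimal rate for estimating them is $1/\log n$.
3. For Gaussian output noise, vanishing average regret on a parameter set of positive measure is impossible unless $A$ is stable.

Loss of scale is familiar in binary response models with an unknown noise distribution ([12]). Here it occurs with known noise, and even when the sensor has a linear range.

Section II gives the notations and assumptions. Section III states the results, and Section IV proves them. Section V works out examples, and Section VI concludes.

## II. NOTATIONS AND ASSUMPTIONS

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\rho(A)$ for the spectral radius, and $\mathbb R_+=(0,\infty)$. Positive constants $c,C$ may change from line to line and may depend on the model, but not on time. The symbol $\asymp$ means equality up to such constants. Put $x_k=\phi_k^T\theta$.

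Define the increasing subspaces

$$V_{-1}=\{a:(A^T)^ja\to0\},\qquad V_q=\{a:\|(A^T)^ja\|=O(j^q)\},\quad q=0,1,\dots$$

The *degree* of $a$ is the least $q\ge-1$ with $a\in V_q$. If $\rho(A)\le1$, every vector has a degree.

Let $P_\theta$ be the law of the whole sequence $(\phi_k,s_{k+1})_{k\ge0}$, and let $P_\theta^n$ be the law of its first $n$ terms. An estimator at time $n$ is a measurable function of those terms. The parameters that cannot be told from $\theta$ with certainty form the set

$$\mathcal C(\theta)=\{\vartheta\in\mathbb R^m:\ P_\vartheta\text{ and }P_\theta\text{ are not mutually singular}\}.$$

We call $\theta$ *identifiable* if $\mathcal C(\theta)=\{\theta\}$. No estimator can be consistent, even in probability, at both $\theta$ and another point of $\mathcal C(\theta)$.

*Assumption 1:* The regressors follow (3), the pair $(A,B)$ is controllable, and the $v_k$ are i.i.d. standard Gaussian vectors.

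*Assumption 2:* The thresholds are known finite constants with $L\le l\le u\le U$ and $L<U$.

*Assumption 3:* The $e_k$ are i.i.d. and independent of $\{v_k\}$. They have a known positive continuous density $f$, and $\mathbb E|e_1|<\infty$.

*Remark 1:* Binary sensors correspond to $l=u$. The function $G(x)=\mathbb E\,S(x+e_1)$ increases from $L$ to $U$ and has the positive continuous derivative

$$G'(x)=(l-L)f(l-x)+\mathbb P(l\le x+e_1\le u)+(U-u)f(u-x).$$

## III. MAIN RESULTS

### A. Estimator

One estimator gives all our upper bounds. Whenever it is used, $\theta$ is assumed to lie in a known compact set $D$. Take a measurable minimizer

$$\hat\theta_n\in\arg\min_{\vartheta\in D}J_n(\vartheta),\qquad J_n(\vartheta)=\sum_{k<n}\big[s_{k+1}-G(\phi_k^T\vartheta)\big]^2. \tag{4}$$

This is ordinary nonlinear least squares. It does not use $A$ or $B$, and it is not recursive.

### B. Identifiability and convergence results

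**Theorem 1:** Let Assumptions 1–3 hold, with $A$ arbitrary.

(i) If $\theta\in V_0$, then $\theta$ is identifiable, and for every $\epsilon>0$,

$$\|\hat\theta_n-\theta\|=O(n^{-1/4+\epsilon})\quad\text{a.s.}$$

If $\theta\in V_{-1}$, the bound improves to $O(n^{-1/2+\epsilon})$.

(ii) If $\theta\notin V_0$, then $P_{b\theta}$ and $P_\theta$ are equivalent for every $b>0$.

Consequently, if $D$ has an interior point, an estimator consistent on all of $D$ exists if and only if $\sup_j\|A^j\|<\infty$.

*Remark 2:* Take Gaussian noise, $A=B=I$ and $m\ge3$. The gain $\beta_k$ of [1, Algorithm 1] is at most $Ce^{-c\|\phi_k\|^2}$, so $\mathbb E\beta_k^2\|\phi_k\|^2=O(k^{-m/2})$ is summable. The information matrix of that algorithm therefore stays bounded, and its error bound does not tend to zero. By Theorem 1, every parameter is nevertheless identifiable.

For $r\ge1$, let $\Pi_r$ be the orthogonal projection onto $V_{r-2}^\perp$. Put $\operatorname{dir}_r(a)=\Pi_ra/\|\Pi_ra\|$, with the value $0$ if $\Pi_ra=0$.

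**Theorem 2:** Let Assumptions 1–3 hold. Suppose that $\rho(A)\le1$ and that $\theta$ has degree $r\ge1$. Then

$$\mathcal C(\theta)=\mathbb R_+\theta+V_{r-2}, \tag{5}$$

and all parameters in this set have equivalent laws. Moreover, $\operatorname{dir}_r(\hat\theta_n)\to\operatorname{dir}_r(\theta)$ a.s., and

$$\|\operatorname{dir}_r(\hat\theta_n)-\operatorname{dir}_r(\theta)\|=O_P(1/\log n). \tag{6}$$

*Remark 3:* By (5), $\operatorname{dir}_r(\theta)$ is all that can be learned. For $\theta$ outside a proper subspace, $r+1$ is the largest size of a Jordan block of $A$ with eigenvalue on the unit circle.

For explosive generators we impose the following condition, which holds for Lebesgue almost every matrix.

*Condition G:* No eigenvalue of $A$ lies on the unit circle. The eigenvalues outside it are simple and, apart from conjugate pairs, have distinct moduli. The arguments of those in the open upper half-plane, together with $\pi$, are linearly independent over $\mathbb Q$.

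Under this condition, each $a\notin V_0$ has a *leading eigenvalue* $\lambda(a)$. It is the eigenvalue of $A^T$ of largest modulus, taken with nonnegative imaginary part, in whose eigenspace $a$ has a nonzero component.

**Theorem 3:** Let Assumptions 1–3 and Condition G hold, and let $\theta\notin V_0$. Put $W=\{a:\|(A^T)^ja\|=o(|\lambda(\theta)|^j)\}$.

(i) If $\lambda(\theta)$ is not real, then $\mathcal C(\theta)=\mathbb R_+\theta+W$.

(ii) If $\lambda(\theta)$ is real, then $\mathcal C(\theta)$ consists of $\mathbb R_+\theta+W$ and all $\vartheta\notin V_0$ whose leading eigenvalue is a different real number of the same sign. For the latter, $P_\vartheta$ and $P_\theta$ are neither equivalent nor singular.

### C. Lower bounds

For a predictor $\hat y_{k+1}$ based on $\phi_0,\dots,\phi_k,s_1,\dots,s_k$, let $R_k=(\phi_k^T\theta-\hat y_{k+1})^2$ be the regret, as in [1].

**Theorem 4:** Let Assumptions 1–3 hold. Let $T_n$ be any estimator and $\delta_n$ a deterministic positive sequence.

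(i) Suppose that $\rho(A)\le1$, $r\ge1$, $V_r\ne V_{r-1}$ and $\delta_n=o(1/\log n)$. The set of $\theta\in V_r$ with $P_\theta(\|T_n-\operatorname{dir}_r(\theta)\|\le\delta_n)\to1$ is Lebesgue null in $V_r$.

(ii) Suppose that the noise is Gaussian, $V_0\ne V_{-1}$ and $\delta_n=o(n^{-1/4})$. The set of $\theta\in V_0$ with $P_\theta(\|T_n-\theta\|\le\delta_n)\to1$ is Lebesgue null in $V_0$.

(iii) Suppose that the noise is Gaussian, $\rho(A)\ge1$ and $\delta_n=o(n^{3/2})$. For any predictor, the set of $\theta$ with $P_\theta(\sum_{k<n}R_k\le\delta_n)\to1$ is Lebesgue null in $\mathbb R^m$.

*Remark 4:* Thus the rate (6) is optimal, and so is the exponent $1/4$ for Gaussian noise. For centered Gaussian noise and almost every $\theta$ there are three regimes:

- If $A$ is stable, both identification and vanishing average regret are possible ([1]).
- If $A$ has bounded powers but is not stable, only identification is possible.
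- Otherwise neither is possible.

## IV. PROOF OF MAIN RESULTS

Put $\Gamma_k=\sum_{j<k}A^jBB^T(A^T)^j$ and $\sigma_k(a)^2=a^T\Gamma_ka=\operatorname{Var}(a^T\phi_k)$. By controllability, $\Gamma_k>0$ for $k\ge m$. A basis is called *adapted* if each $V_q$ is spanned by the basis vectors that it contains.

**Lemma 1:** Let $k\ge m$.

(a) We have $\sigma_k(a)=O(1)$ if $a\in V_{-1}$, and $\sigma_k(a)\asymp k^{q+1/2}$ if $a$ has degree $q\ge0$. If $a\notin V_0$, then $\sigma_k(a)\ge ck^{3/2}$.

(b) Let $\rho(A)\le1$, and let $a_1,\dots,a_m$ be an adapted basis with degrees $q_i$. Put $d_i=\max\{q_i+\frac12,0\}$. Then, uniformly in the coefficients,

$$\sigma_k\Big(\sum_i\alpha_ia_i\Big)^2\asymp\sum_i\alpha_i^2k^{2d_i}. \tag{7}$$

(c) If $\theta$ has degree $r\ge1$, the distance from $(A^T)^j\theta$ to $\mathbb R\theta+V_{r-2}$ is at least $cj$ for all $j\ge1$.

*Proof:* Each term of $\Gamma_k$ occurs between one and $m$ times in $\sum_{j\le k-m}A^j\Gamma_m(A^T)^j$. Hence, uniformly in $a$,

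$$\sigma_k(a)^2\asymp\sum_{j=0}^{k-m}\|(A^T)^ja\|^2. \tag{8}$$

Together with the Jordan form, this gives (a).

The upper bound in (b) follows from (a). A change between adapted bases is block triangular with respect to degree, so it changes the right side of (7) by a bounded factor only. For the lower bound we may therefore complexify and use a Jordan basis of $A^T$. In the norm that makes this basis orthonormal, the blocks contribute separately to (8).

For a stable block, the term $j=0$ suffices. For a block with $|\lambda|=1$, choose its basis so that $A^Tb_q=\lambda(b_q+b_{q-1})$, with $b_{-1}=0$. The $b_0$-coordinate of $(A^T)^j\sum_q\alpha_qb_q$ has modulus $|\sum_q\alpha_q\binom jq|$. In the variables $z_q=\alpha_qk^q$, the quadratic form

$$\frac1k\sum_{j\le k-m}\Big|\sum_q\alpha_q\binom jq\Big|^2$$

converges to the positive definite form $\int_0^1|\sum_qz_qt^q/q!|^2dt$. This proves (b) for large $k$, and $\Gamma_k>0$ covers the remaining $k$.

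For (c), choose $\lambda$ with $|\lambda|=1$ such that the component $\theta_\lambda$ of $\theta$ in its generalized eigenspace has degree $r$. Write $A^T=\lambda(I+N)$ on that space, so that $N^r\theta_\lambda\ne0=N^{r+1}\theta_\lambda$. The vectors $\theta_\lambda$ and $N\theta_\lambda$ are independent modulo $\ker N^{r-1}$. Hence there is a linear functional $F$ with $F(N\theta_\lambda)=1$ that vanishes on $\theta_\lambda$, on $\ker N^{r-1}$, and on the other generalized eigenspaces. It vanishes on $\mathbb R\theta+V_{r-2}$, while $F((A^T)^j\theta)=j\lambda^j$. ∎

The next lemma shows that outside $V_0$ only signs matter.

**Lemma 2:** Let $\theta,\vartheta\notin V_0$.

(a) Under $P_\theta$, almost surely for all large $k$, we have $s_{k+1}=U$ if $x_k>0$ and $s_{k+1}=L$ if $x_k<0$. Also $\sup_nJ_n(\theta)<\infty$ a.s.

(b) Let $\mathcal A$ be the event that $x_k\,\phi_k^T\vartheta>0$ for all large $k$. The laws $P_\theta$ and $P_\vartheta$ are equivalent on $\mathcal A$ and mutually singular on its complement.

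(c) If $\vartheta=b\theta+a$ with $b>0$ and $\sum_{k\ge m}\sigma_k(a)/\sigma_k(\theta)<\infty$, then $\mathbb P(\mathcal A)=1$.

*Proof:* Put $\kappa=\max\{|l|,|u|\}$ and $\gamma(x)=\mathbb P(|e_1|\ge|x|-\kappa)$. The function $\gamma$ is integrable because $\mathbb E|e_1|<\infty$. Bounding the density of $x_k$ by its maximum gives

$$\mathbb E\gamma(x_k)\le C/\sigma_k(\theta)\le Ck^{-3/2},\qquad k\ge m. \tag{9}$$

If $|e_{k+1}|<|x_k|-\kappa$, the sensor saturates on the side of $x_k$. So the first claim in (a) follows from the Borel–Cantelli lemma. The second follows from (9) and $\operatorname{Var}S(x+e_1)\le(U-L)^2\gamma(x)$.

The first claim, applied to both parameters, gives singularity off $\mathcal A$. Now let $\mathrm{tv}(x,x')$ be the total variation distance between the laws of $S(x+e_1)$ and $S(x'+e_1)$. Using the same noise in both,

$$\mathrm{tv}(x,x')\le I_{\{xx'\le0\}}+\gamma(x)+\gamma(x'). \tag{10}$$

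Thus $\sum_k\mathrm{tv}(x_k,\phi_k^T\vartheta)<\infty$ a.s. on $\mathcal A$. Given the inputs, the two laws are product measures, and their factors are equivalent since $f>0$. By Kakutani's theorem [13], such products are equivalent when the squared Hellinger distances of the factors are summable. These distances are bounded by the total variation distances, which proves (b).

For centered jointly Gaussian $X,Y$, the probability that $X$ and $X+Y$ have different signs is their angle in $L^2$ divided by $\pi$. It is therefore at most $\|Y\|_{L^2}/\|X\|_{L^2}$. Hence

$$\mathbb P\big(x_k\,\phi_k^T(b\theta+a)\le0\big)\le\frac{\sigma_k(a)}{b\,\sigma_k(\theta)}, \tag{11}$$

and (c) follows from the Borel–Cantelli lemma. ∎

### A. Proof of Theorem 1

Part (ii) is Lemma 2 with $a=0$. For part (i), put

$$\Delta_k(\vartheta)=G(\phi_k^T\vartheta)-G(x_k),\qquad Q_n(\vartheta)=\sum_{k<n}\Delta_k(\vartheta)^2.$$

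The first lemma below is the usual entropy argument for least squares ([14]). Since $G$ is monotone, the size of the regressors does not enter.

**Lemma 3:** $Q_n(\hat\theta_n)=O(\log n)$ a.s.

*Proof:* Condition on the inputs. The variables $w_{k+1}=s_{k+1}-G(x_k)$ are independent and centered, and each lies in an interval of length $U-L$. Put $M_n(\vartheta)=\sum_{k<n}w_{k+1}\Delta_k(\vartheta)$. Then $J_n(\hat\theta_n)\le J_n(\theta)$ gives $Q_n(\hat\theta_n)\le2M_n(\hat\theta_n)$.

Classify $\vartheta\in\mathbb R^m$ by the signs of the affine functions

$$\phi_k^T\vartheta-G^{-1}\big(L+i(U-L)/n\big),\qquad k<n,\quad 0<i<n.$$

There are fewer than $n^2$ such functions, hence at most $Cn^{2m}$ classes. Within a class each $\Delta_k$ varies by at most $(U-L)/n$, so $Q_n$ and $M_n$ vary by at most $C$.

For a representative of each class, Hoeffding's lemma gives

$$\mathbb E\exp\{2(U-L)^{-2}(M_n-Q_n/4)\}\le1.$$

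By a union bound, $M_n\le Q_n/4+C\log n$ on all of $\mathbb R^m$ with probability at least $1-n^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 4:** Let $\theta\in V_0$. Put $\nu=0$ if $\theta\in V_{-1}$, and $\nu=1/2$ otherwise. For each $\epsilon>0$, almost surely for all large $n$,

$$Q_n(\vartheta)\ge n^{1-\nu-\epsilon}\min\{1,\|\vartheta-\theta\|^2\}\quad\text{for all }\vartheta\in\mathbb R^m. \tag{12}$$

*Proof:* *Step 1: a decomposition.* Let $\xi_j=\phi_{2mj}$ and $\mathcal G_j=\sigma(\xi_0,\dots,\xi_j)$. Gaussian conditioning gives

$$\phi_{(2j+1)m}=\bar\phi_j+\zeta_j,$$

where $\bar\phi_j$ is linear in $(\xi_j,\xi_{j+1})$. The $\zeta_j$ are i.i.d., independent of $\{\xi_j\}$, and distributed as $N(0,\Sigma)$ with

$$\Sigma=\big(\Gamma_m^{-1}+(A^m)^T\Gamma_m^{-1}A^m\big)^{-1}>0.$$

Call $j$ *good* if $|\theta^T\bar\phi_j|\le1$. This event belongs to $\mathcal G_{j+1}$.

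Given $\mathcal G_t$, the variable $\theta^T\bar\phi_{t+d}$ is Gaussian with mean and variance

$$\mu_{t,d}=\theta^TA^{(2d+1)m}\xi_t,\qquad \tau_d^2=\sigma_{(2d+1)m}(\theta)^2-\theta^T\Sigma\theta.$$

By Lemma 1(a), $1+\tau_d\asymp(1+d)^\nu$. Therefore

$$\mathbb P(t+d\text{ is good}\mid\mathcal G_t)\le C(1+d)^{-\nu}, \tag{13}$$

and a lower bound of the same order holds whenever $|\mu_{t,d}|\le(1+\tau_d)/2$.

*Step 2: counting good indices.* Put $t_i=2^{i^2}$, and let $X_i$ count the good $j\in[t_{i+1}/2,t_{i+1})$. Let $H_i\in\mathcal G_{t_i}$ be the event that $|\mu_{t_i,j-t_i}|\le(1+\tau_{j-t_i})/2$ for all $j$ in this range.

If $\nu=1/2$, the vectors $(A^T)^j\theta$ stay in a bounded subset of $V_0$. Expanding them in a basis of $V_0$ gives $\mathbb E\sup_d\mu_{t,d}^2\le Ct$, so $\mathbb P(H_i^c)\le Ct_i/t_{i+1}$. If $\nu=0$, these vectors decay exponentially in $V_{-1}$, and the same argument gives $\mathbb P(H_i^c)\le Ce^{-ct_{i+1}}$. In both cases $H_i$ holds for all large $i$, a.s.

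On $H_i$, the bounds of Step 1 give

$$\mathbb E[X_i\mid\mathcal G_{t_i}]\asymp t_{i+1}^{1-\nu},$$

$$\mathbb E[X_i^2\mid\mathcal G_{t_i}]\le\mathbb E[X_i\mid\mathcal G_{t_i}]\Big(1+C\sum_{d<t_{i+1}}(1+d)^{-\nu}\Big)\le Ct_{i+1}^{2(1-\nu)}.$$

Say that stage $i$ *fails* if $H_i$ holds and $X_i<ct_{i+1}^{1-\nu}$. This event belongs to $\mathcal G_{t_{i+1}}$. By the Paley–Zygmund inequality, its conditional probability given $\mathcal G_{t_i}$ is at most $1-c$ when $c$ is small.

Since $\sum_i(1-c)^{\sqrt i}<\infty$, for all large $i$ at least one of the $\lceil\sqrt i\rceil$ stages preceding $i$ does not fail. Also $\log t_{i-\lceil\sqrt i\rceil}/\log t_{i+1}\to1$. It follows that the number of good $j$ with $(2j+1)m<n$ is at least $n^{1-\nu-o(1)}$, a.s.

*Step 3: excitation in all directions.* Condition on $\{\xi_j\}$, and split the good indices into consecutive groups of size $m$. For a group, let $\Phi$ be the square matrix with rows $\phi_{(2j+1)m}^T$. Given the other rows, the distance from a row to their span is at least the modulus of a Gaussian variable with variance at least $\lambda_{\min}\{\Sigma\}$.

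So there are constants $c_0,C_0$ such that, with probability at least $1/2$, all $m$ distances exceed $c_0$ and all $m$ values $|x_{(2j+1)m}|$ are at most $C_0$. The groups are conditionally independent, so eventually at least a quarter of them have this property.

The norms of the columns of $\Phi^{-1}$ are the reciprocals of these distances, a fact commonly used in smoothed analysis ([15]). Hence, for every $\vartheta$, each such group contains a time $k$ with

$$|x_k|\le C_0,\qquad|\phi_k^T(\vartheta-\theta)|\ge c_0\|\vartheta-\theta\|/m.$$

By Remark 1, $\Delta_k(\vartheta)^2\ge c\min\{1,\|\vartheta-\theta\|^2\}$ at that time. Summing over the groups proves (12). ∎

Lemmas 3 and 4 give the rates in (i). For fixed $\vartheta\ne\theta$, (12) gives $Q_n(\vartheta)\to\infty$ a.s. By the strong law for weighted sums, applied given the inputs, the statistic

$$Q_n(\vartheta)^{-1}\sum_{k<n}[s_{k+1}-G(x_k)]\Delta_k(\vartheta)$$

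tends to $0$ under $P_\theta$ and to $1$ under $P_\vartheta$. So $\theta$ is identifiable.

Finally, $V_0=\mathbb R^m$ exactly when the powers of $A$ are bounded. Otherwise $V_0$ is a proper subspace, and the interior of $D$ contains distinct points $\theta$ and $b\theta$ outside it, with $b>0$. ∎

### B. Proof of Theorem 2

Choose an adapted basis with $a_1=\theta$, and let $\psi_k$ have coordinates $\psi_{k,i}=k^{-d_i}a_i^T\phi_k$. By (7), the eigenvalues of $\operatorname{Cov}(\psi_k)$ lie in $[c,C]$ for $k\ge m$. For signs $\chi=(\chi_2,\dots,\chi_m)\in\{\pm1\}^{m-1}$, define

$$E_k(\chi)=\Big\{0<x_k\le\frac{k^{r-1/2}}{\log k},\quad 1\le\chi_i\psi_{k,i}\le2\ \text{ for all }i\ge2\Big\}.$$

On this event the index is barely positive, while the other coordinates have their typical sizes and prescribed signs.

**Lemma 5:** For every $K$ and $\eta>0$ there is $T>1$ with the following property. For all large $n$, with probability at least $1-\eta$, for every $\chi$ more than $K$ of the events $E_k(\chi)$, $n^{1/T}\le k<n$, occur. In particular, for every $\chi$ the events $E_k(\chi)$ occur infinitely often, a.s.

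*Proof:* It suffices to treat one $\chi$, which we omit from the notation. Let $\mathcal F_t=\sigma(v_0,\dots,v_{t-1})$. Take $t$ large and $2t\le k<4t$.

By (7), the conditional covariance of $\psi_k$ given $\mathcal F_t$ has eigenvalues in $[c,C]$. The conditional mean has the form $H\psi_t$, where $H\operatorname{Cov}(\psi_t)H^T\le\operatorname{Cov}(\psi_k)$, so $\|H\|\le C$. The event $E_k$ says that $\psi_k$ lies in a subset of $[-2,2]^m$ of volume $1/(k\log k)$. Thus, for every $R>0$,

$$\frac{c_R}{t\log t}I_{\{\|\psi_t\|\le R\}}\le\mathbb P(E_k\mid\mathcal F_t)\le\frac C{t\log t}. \tag{14}$$

For $2t\le j<k<4t$, Lemma 1(b) and (c) give

$$\operatorname{Var}(x_k\mid x_j,\mathcal F_t)\ge\min_{b\in\mathbb R}\sigma_{j-t}\big((A^T)^{k-j}\theta-b\theta\big)^2\ge c(k-j)^2t^{2r-1}.$$

Here we used that $2d_i\ge2r-1$ for every basis vector outside $V_{r-2}$. Keeping only the constraints on $x_j$ and $x_k$, we obtain

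$$\mathbb P(E_j\cap E_k\mid\mathcal F_t)\le\frac C{t\log t}\cdot\frac1{(k-j)\log t}. \tag{15}$$

Let $Y_t=\sum_{2t\le k<4t}I_{E_k}$. By (14) and (15), $\mathbb E[Y_t^2\mid\mathcal F_t]\le C/\log t$. The Cauchy–Schwarz inequality and (14) now give, with a new $c_R>0$,

$$\frac{c_R}{\log t}I_{\{\|\psi_t\|\le R\}}\le p_t:=\mathbb P(Y_t\ge1\mid\mathcal F_t)\le\frac C{\log t}. \tag{16}$$

In the sums below, $t$ runs over the powers of $4$ in $[n^{1/T},n/4]$. Put $\Lambda=\sum_t1/\log t$. As $n\to\infty$, $\Lambda$ tends to $\log T/\log4$.

We have $\mathbb P(\|\psi_t\|>R)\le C/R^2$. So Markov's inequality and (16) show that $\sum_tp_t\ge c_R\Lambda/2$ outside an event of probability $C/R^2$. Since $Y_t$ is $\mathcal F_{4t}$-measurable, $\sum_t(I_{\{Y_t\ge1\}}-p_t)$ is a sum of martingale differences, with variance at most $C\Lambda$. Hence

$$\mathbb P\Big(\sum_tI_{\{Y_t\ge1\}}<\frac{c_R\Lambda}4\Big)\le\frac C{R^2}+\frac C{c_R^2\Lambda}.$$

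Choose first $R$ and then $T$ large. ∎

Write any $\vartheta\in\mathbb R^m$ as $\sum_i\alpha_ia_i$, and choose $\chi$ with $\chi_i\alpha_i\le0$ for $i\ge2$. On $E_k(\chi)$,

$$\phi_k^T\vartheta\le\alpha_1x_k-\sum_{i\ge2}|\alpha_i|k^{d_i}.$$

Consequently, *if $E_k(\chi)$ occurs and $\phi_k^T\vartheta>0$, then*

$$\alpha_1>0\qquad\text{and}\qquad\sum_{i\ge2,\ q_i\ge r-1}|\alpha_i|\le\frac{\alpha_1}{\log k}. \tag{17}$$

In that case $\|\Pi_r\vartheta/\alpha_1-\Pi_r\theta\|\le C/\log k$, and so

$$\|\operatorname{dir}_r(\vartheta)-\operatorname{dir}_r(\theta)\|\le C/\log k, \tag{18}$$

with $C$ independent of $\vartheta$.

*The identified set.* If $a\in V_{r-2}$, then $\sigma_k(a)/\sigma_k(\theta)=O(k^{-3/2})$ by Lemma 1(a). Lemma 2 therefore gives equivalence of all laws in $\mathbb R_+\theta+V_{r-2}$.

Conversely, let $\vartheta\in\mathcal C(\theta)$. Then $\vartheta\notin V_0$ by Theorem 1, and $\mathbb P(\mathcal A)>0$ by Lemma 2(b). By Lemma 5, (17) then holds for arbitrarily large $k$. This forces $\vartheta\in\mathbb R_+\theta+V_{r-2}$ and proves (5).

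*The rate.* Let $K_n$ count the times $k<n$ with $x_k>0\ge\phi_k^T\hat\theta_n$. At such a time, either $s_{k+1}\ne U$, or the corresponding term of $J_n(\hat\theta_n)$ is at least $(U-G(0))^2>0$. Since $J_n(\hat\theta_n)\le J_n(\theta)$, Lemma 2(a) gives $\sup_nK_n<\infty$ a.s.

Given $\eta>0$, choose $K$ with $\mathbb P(\sup_nK_n>K)\le\eta$, and take $T$ from Lemma 5. Let $\chi$ be the sign vector associated with $\hat\theta_n$. For large $n$, with probability at least $1-2\eta$, there is $k\in[n^{1/T},n)$ at which $E_k(\chi)$ occurs and $\phi_k^T\hat\theta_n>0$. Then (18) bounds the error by $CT/\log n$, which proves (6).

Finally, each sequence $E_k(\chi)$ occurs infinitely often and $K_n$ is bounded. So, a.s., for each $k_0$ such a time $k\ge k_0$ exists for all large $n$. This gives almost sure convergence. ∎

### C. Proof of Theorem 3

For $|\lambda|>1$, let $w_\lambda$ be an eigenvector of $A^T$, real if $\lambda$ is real. By (3),

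$$\lambda^{-k}w_\lambda^T\phi_k\to Z_\lambda=\sum_{j\ge0}\lambda^{-j-1}w_\lambda^TBv_j\quad\text{a.s.}$$

Each $Z_\lambda$ is $\lambda^{-m}w_\lambda^T\phi_m$ plus a function of $v_m,v_{m+1},\dots$. Since $\Gamma_m>0$, it is nonzero a.s. For the same reason, $(Z_\lambda,Z_{\lambda'})$ is a nondegenerate Gaussian pair when $\lambda,\lambda'$ are real and distinct.

Let $a\notin V_0$ have leading eigenvalue $\lambda=|\lambda|e^{i\omega}$ and leading component $\operatorname{Re}(\beta(a)w_\lambda)$, with $\beta(a)$ real if $\lambda$ is real. Then

$$|\lambda|^{-k}\phi_k^Ta=\operatorname{Re}\big(\beta(a)Z_\lambda e^{ik\omega}\big)+o(1)\quad\text{a.s.} \tag{19}$$

By Theorem 1, $\mathcal C(\theta)$ does not meet $V_0$. For $\vartheta\notin V_0$ we apply Lemma 2(b) in each of the following cases.

- *Same leading eigenvalue, and $\beta(\vartheta)/\beta(\theta)>0$.* This means $\vartheta\in\mathbb R_+\theta+W$. By (8), the ratios in Lemma 2(c) decay geometrically, so $\mathbb P(\mathcal A)=1$.
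- *Same leading eigenvalue, and any other ratio.* The main terms in (19) have opposite signs, and are bounded away from zero, for infinitely many $k$. For nonreal $\lambda$ this uses the irrationality of $\omega/\pi$. So $\mathbb P(\mathcal A)=0$.
- *Different leading eigenvalues, at least one nonreal.* Kronecker's density theorem, applied along even $k$, again gives $\mathbb P(\mathcal A)=0$.
- *Real leading eigenvalues of opposite signs.* The product of the main terms alternates in sign, so $\mathbb P(\mathcal A)=0$.
- *Distinct real leading eigenvalues $\lambda,\lambda'$ of the same sign.* Up to a null set, $\mathcal A=\{\beta(\theta)\beta(\vartheta)Z_\lambda Z_{\lambda'}>0\}$. Its probability lies strictly between zero and one. ∎

### D. Proof of Theorem 4

We use a variant of the classical argument that superefficiency occurs only on null sets ([16]). Let $p_n(\theta)$ be the probability in the statement. In each case we construct translations or dilations $\Psi_n$ of the relevant subspace, tending to the identity, such that

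$$\limsup_n\,[p_n(\theta)+p_n(\Psi_n\theta)]\le1\quad\text{for almost every }\theta. \tag{20}$$

This suffices. Indeed, suppose that $p_n\to1$ on a set of positive measure. By (20) and Egorov's theorem, there is a compact set $\mathcal K$ of positive measure such that, for large $n$, $p_n>1/2$ on $\mathcal K$ and $p_n<1/2$ on $\Psi_n\mathcal K$. But these two sets intersect for large $n$, a contradiction.

*(i)* The Jordan form provides $a\in V_{r-1}\setminus V_{r-2}$. Choose $\epsilon_n>0$ with $\delta_n/\epsilon_n\to0$ and $\epsilon_n\log n\to0$, and put $\Psi_n\theta=\theta+\epsilon_na$.

Fix $\theta$ of degree $r$. By Lemma 1(a), $\sigma_k(a)\le C\sigma_k(\theta)/k$ for $k\ge m$. In particular, $\sigma_k(\Psi_n\theta)\ge\sigma_k(\theta)/2$ for large $n$. For fixed $k_0\ge m$, (9)–(11) then give

$$\|P_\theta^n-P_{\Psi_n\theta}^n\|_{TV}\le\sum_{k<k_0}\mathbb E\,\mathrm{tv}(x_k,x_k+\epsilon_n\phi_k^Ta)+C\sum_{k=k_0}^n\Big(\frac{\epsilon_n}k+k^{-3/2}\Big).$$

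The first sum tends to zero by continuity of translation in $L^1$ and dominated convergence. Letting $n\to\infty$ and then $k_0\to\infty$ shows that the total variation distance tends to zero.

The vectors $\Pi_r\theta$ and $\Pi_ra$ are linearly independent, so $\|\operatorname{dir}_r(\Psi_n\theta)-\operatorname{dir}_r(\theta)\|\asymp\epsilon_n$. The two success events are therefore disjoint for large $n$, and (20) follows.

*(ii)* Let $F_e$ be the Gaussian distribution function of the noise. The Fisher information of $S(x+e_1)$ about $x$ is

$$\mathcal I(x)=\frac{f(l-x)^2}{F_e(l-x)}+\int_l^u\frac{f'(s-x)^2}{f(s-x)}ds+\frac{f(u-x)^2}{1-F_e(u-x)}.$$

By Mills' ratio, $\mathcal I(x)\le Ce^{-|x|}$. For $\epsilon>0$, the squared Hellinger distance between the readings at $x$ and $(1+\epsilon)x$ is thus at most

$$\frac18\Big(\int_x^{(1+\epsilon)x}\sqrt{\mathcal I(z)}\,dz\Big)^2\le C\epsilon^2x^2e^{-|x|}.$$

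If $\theta\notin V_{-1}$, then $\sigma_k(\theta)\ge c\sqrt k$ for $k\ge m$. Averaging over $x_k$ and summing over $k<n$ bounds the squared Hellinger distance between the joint laws by $C\epsilon^2\sqrt n$. Hence

$$\|P_\theta^n-P_{(1+\epsilon)\theta}^n\|_{TV}\le C\epsilon n^{1/4}. \tag{21}$$

Take $\Psi_n\theta=(1+\epsilon_n)\theta$ with $\epsilon_nn^{1/4}\to0$ and $\delta_n/\epsilon_n\to0$. The success events are eventually disjoint, so (20) holds.

*(iii)* Use the same dilation, now with $\epsilon_nn^{1/4}\to0$ and $\delta_n=o(\epsilon_n^2n^2)$. Since $\rho(A)\ge1$, almost every $\theta$ lies outside $V_{-1}$, and (21) applies.

If one data sequence has accumulated regret at most $\delta_n$ for both parameters, then

$$\sum_{k<n}x_k^2\le4\delta_n/\epsilon_n^2=:\eta_n^2n^2,\qquad\eta_n\to0.$$

For large $n$, this forces $|x_k|\le3\eta_n\sqrt n$ for at least $n/4$ of the times $k\in[n/2,n)$. Each of these inequalities has probability $O(\eta_n)$. By Markov's inequality, the intersection of the two success events has probability $O(\eta_n)$, and (20) follows. ∎

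## V. EXAMPLES

*A diagonal generator.* The example in [1] has $B=I$ and a diagonal matrix $A$. Allow arbitrary diagonal entries $\lambda_i$. By Theorem 1, $\theta$ is identifiable if and only if $\theta_i=0$ whenever $|\lambda_i|>1$.

*Finite impulse response systems.* Let $z$ be the backward shift, and consider

$$y_{k+1}=\theta(z)g_k+e_{k+1},\qquad\theta(z)=\theta_1+\theta_2z+\dots+\theta_mz^{m-1}.$$

Let the scalar input satisfy $\alpha(z)g_{k+1}=v_k$ with zero initial values. Assume that $\alpha(0)=1$, $\deg\alpha\le m$, and $\alpha$ has no zero in the open unit disc. Then $\phi_k=(g_k,\dots,g_{k-m+1})^T$ follows (3) with a controllable companion pair and $\rho(A)\le1$. By Lemma 1(a), the degree of $\theta$ is one less than the largest order of a pole of $\theta(z)/\alpha(z)$ on the unit circle.

- Let $\alpha(z)=1-z$. Then all $m$ coefficients are identifiable.
- Let $\alpha(z)=(1-z)^p$ with $p\ge2$, and let $\theta(1)\ne0$. Then $r=p-1$, and $V_{r-2}$ consists of the polynomials divisible by $(1-z)^2$. Whatever the order $m$, the data determine exactly the sign of the static gain $\theta(1)$ and the mean delay $\theta'(1)/\theta(1)$. The optimal rate for the delay is $1/\log n$.
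- Let $\alpha(z)=(1-2z\cos\omega+z^2)^p$ with $p\ge2$ and $0<\omega<\pi$, and let $\theta(e^{i\omega})\ne0$. The data determine exactly the pair $(\theta(e^{i\omega}),\theta'(e^{i\omega}))$ up to a positive factor. So the phase, the group delay and the slope of the log-gain at frequency $\omega$ can be learned, but the gain cannot.

The second case has a simple interpretation. The sensor eventually reports only the times at which the output changes sign, and these lag behind the sign changes of the input by about the mean delay. A logarithmic count of sign changes is familiar from McKean's study of integrated Brownian motion [17].

## VI. CONCLUSIONS

For exogenous linear Gaussian inputs and a fixed saturating sensor, identifiability is decided by the growth of $(A^T)^j\theta$. Any number of integrators in parallel leaves every parameter identifiable. Two in series destroy the scale of a generic parameter and reduce the rate for the remainder to $1/\log n$.

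Three questions are left open: whether a recursive algorithm attains the rates of (4), what the identified set is for explosive matrices that violate Condition G, and how much of the lost information can be restored by feedback or by moving the thresholds.
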